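# An Elementary Proof of Efficient Calibration for Imperfect Computer Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of a computer model are often fitted to noisy physical data. Tuo and Wu (2015) used empirical process theory to prove that their $L_2$ calibration estimator is asymptotically linear and, for normal errors, semiparametric efficient. We give a short proof of both results under the original conditions. The only estimate that must be uniform over functions comes from an orthonormal expansion and Markov's inequality. No Donsker class, entropy bound or weak convergence of processes is used. We also show that the conditions on the nonparametric fit can be dropped when the smoothing parameter is nonrandom and satisfies $n^{-1}\ll\lambda_n\ll n^{-1/2}$.

## 1. Introduction

A computer model of a physical system usually has inputs that cannot be measured, and *calibration* estimates them from physical experiments. The model is *imperfect* when no value of these inputs reproduces the physical response. Kennedy and O'Hagan (2001) described the remaining discrepancy by a Gaussian process. Tuo and Wu (2016) obtained an identifiable target by choosing the parameter that minimizes the $L_2$ norm of the discrepancy.

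For noisy data, Tuo and Wu (2015), hereafter TW, fit the response by kernel ridge regression and project the fit onto the computer model. Their main theorem states that the parameter error is an average of independent terms plus $o_p(n^{-1/2})$, although the fit generally converges more slowly. Related results for other calibration methods appear in Tuo (2019), Xie and Xu (2021) and Zhang and Wang (2024).

The proof in TW perturbs the regression criterion along the gradient of the computer model at the *estimated* parameter. Because this direction is random, two empirical processes must be controlled. The first requires the Donsker property of a product class and an asymptotic equicontinuity theorem. The second requires weak convergence to a Gaussian process with continuous paths. Li, Zhang and Tuo (2026, Lemma D.1) reach the expansion by another route, building on the Sobolev space theory of Tuo and Zou (2024). They assume a Matérn kernel, sub-Gaussian errors and a nonrandom smoothing parameter of order at most $n^{-1}$, so their result does not contain that of TW.

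Our aim is to prove the full theorem without this machinery. Two changes suffice.

1. We perturb along the gradient at the *target* parameter. Changing the direction costs a term of smaller order than the parameter error, which the Taylor expansion absorbs. This removes the second process and the product class.
2. We expand the regression error in an orthonormal basis whose coefficients are $L_2$ inner products. Each coefficient tends to zero by consistency, and one variance calculation controls the tail. This replaces the theory needed for the first process.

The ingredients are classical. Perturbing a penalized criterion in a well-chosen direction is the method of TW and of Mammen and van de Geer (1997). Expansion about the target is routine in M-estimation, and Overstall and McGree (2021) use it for $L_2$ calibration. Truncating an orthonormal series is the usual way to prove tightness in a Hilbert space; see van der Vaart and Wellner (1996, Sections 1.8 and 2.13). It is also known that the Donsker condition of TW holds automatically for continuous kernels (Marcus, 1985; see Sriperumbudur, 2016). That fact removes a hypothesis but does not shorten their proof, and we do not use it. Our contribution is the direct argument assembled from these ideas.

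Section 2 describes the model and the estimator. Section 3 proves asymptotic normality and efficiency. Section 4, which the main proof does not need, treats nonrandom smoothing parameters. Section 5 discusses the conditions.

## 2. $L_2$ Projection and $L_2$ Calibration

Let $\Omega\subset\mathbf R^d$ be compact and convex with positive volume, and let $P$ be the uniform distribution on $\Omega$. The physical data are
$$
y_i^p=\zeta(x_i)+e_i,\qquad i=1,\ldots,n.
$$
We write $Pf=\int f\,dP$, $P_nf=n^{-1}\sum_i f(x_i)$ and $\|f\|=(Pf^2)^{1/2}$. This norm is a constant multiple of the $L_2(\Omega)$ norm, so it gives the same minimizers. The Euclidean norm is $|\cdot|$.

The computer output is $y^s(x,\theta)$, with $\theta$ in a compact set $\Theta\subset\mathbf R^q$. A possibly random emulator $\hat y^s_n$ approximates it. Both are differentiable in $\theta$, as condition C2 below presupposes. We abbreviate
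$$
y_\theta=y^s(\cdot,\theta),\qquad g_\theta=\frac{\partial y^s}{\partial\theta}(\cdot,\theta),
$$
and write $\hat y_\theta$, $\hat g_\theta$ for the corresponding functions of the emulator. The target is the $L_2$ *projection*
$$
\theta^*=\operatorname*{argmin}_{\theta\in\Theta}\|\zeta-y_\theta\|. \tag{2.1}
$$

Let $\mathcal H=\mathcal N_\Phi(\Omega)$ be the native space, or reproducing kernel Hilbert space, of a kernel $\Phi$. As usual for native spaces (Wendland, 2005), $\Phi$ is continuous; Section 5 relaxes this. Thus $\mathcal H$ is a separable space of continuous functions, and $f(x)=\langle f,\Phi(\cdot,x)\rangle_{\mathcal H}$. Put $\kappa^2=\max_x\Phi(x,x)$. The Cauchy–Schwarz inequality and Parseval's identity give
$$
\sup_x|f(x)|\le\kappa\|f\|_{\mathcal H},\qquad \sum_k\varphi_k(x)^2=\Phi(x,x)\le\kappa^2 \tag{2.2}
$$
for every $f\in\mathcal H$ and every orthonormal basis $\{\varphi_k\}$ of $\mathcal H$.

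Given a possibly random $\lambda_n>0$, the $L_2$ *calibration* consists of the two steps
$$
\hat\zeta_n=\operatorname*{argmin}_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\{y_i^p-f(x_i)\}^2+\lambda_n\|f\|_{\mathcal H}^2, \tag{2.3}
$$
$$
\hat\theta_n=\operatorname*{argmin}_{\theta\in\Theta}\|\hat\zeta_n-\hat y_\theta\|. \tag{2.4}
$$
Any measurable minimizer may be taken in (2.4).

## 3. Asymptotic Results for $L_2$ Calibration

### 3.1. Linear Functionals of $\hat\zeta_n$

We begin by choosing a basis. For $u\in\mathcal H$, the Riesz representation theorem gives $Tu\in\mathcal H$ such that
$$
\langle f,Tu\rangle_{\mathcal H}=P(fu)\qquad\text{for all }f\in\mathcal H.
$$
If $f$ is orthogonal to the range of the linear map $T$, then $Pf^2=\langle f,Tf\rangle_{\mathcal H}=0$, and so $f=0$ by continuity. The range is therefore dense. Applying Gram–Schmidt to a countable dense subset of it yields an orthonormal basis $\varphi_k=Tu_k$ of $\mathcal H$. In this basis,
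$$
|\langle f,\varphi_k\rangle_{\mathcal H}|=|P(fu_k)|\le\|f\|\,\|u_k\|. \tag{3.1}
$$

**Lemma 1.** *Let the $x_i$ be i.i.d. from $P$, and fix $v\in\mathcal H$. Let $h_n$ be random elements of $\mathcal H$, depending on the data in any way, with $\|h_n\|=o_p(1)$ and $\|h_n\|_{\mathcal H}=O_p(1)$. Then $(P_n-P)(h_nv)=o_p(n^{-1/2})$.*

*Proof.* Put $Z_{nk}=\sqrt n\,(P_n-P)(\varphi_kv)$ and $a_k=P(\varphi_k^2v^2)$. Then $EZ_{nk}^2\le a_k$, and $\sum_ka_k\le\kappa^2\|v\|^2$ by (2.2). Also by (2.2), the expansion of $h_n$ in the basis converges uniformly, so
$$
X_n:=\sqrt n\,(P_n-P)(h_nv)=\sum_k\langle h_n,\varphi_k\rangle_{\mathcal H}\,Z_{nk}.
$$
Apply (3.1) to the first $m$ terms and the Cauchy–Schwarz inequality to the others:
$$
|X_n|\le\|h_n\|\sum_{k\le m}\|u_k\|\,|Z_{nk}|+\|h_n\|_{\mathcal H}\Big(\sum_{k>m}Z_{nk}^2\Big)^{1/2}.
$$
For fixed $m$, the first term is $o_p(1)O_p(1)=o_p(1)$. Hence, for $\varepsilon,K>0$, Markov's inequality gives
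$$
\limsup_n\Pr(|X_n|>2\varepsilon)\le\limsup_n\Pr(\|h_n\|_{\mathcal H}>K)+\frac{K^2}{\varepsilon^2}\sum_{k>m}a_k.
$$
Let $m\to\infty$ and then $K\to\infty$. $\square$

**Proposition 1.** *Let the $x_i$ be i.i.d. from $P$. Suppose that $\zeta\in\mathcal H$, $\|\hat\zeta_n-\zeta\|=o_p(1)$, $\|\hat\zeta_n\|_{\mathcal H}=O_p(1)$ and $\lambda_n=o_p(n^{-1/2})$. Then, for each fixed $v\in\mathcal H$,*
$$
P[(\hat\zeta_n-\zeta)v]=\frac1n\sum_{i=1}^ne_iv(x_i)+o_p(n^{-1/2}).
$$

*Proof.* The criterion in (2.3), evaluated at $\hat\zeta_n+tv$, has derivative zero at $t=0$. That is,
$$
P_n[(\hat\zeta_n-\zeta)v]=\frac1n\sum_{i=1}^ne_iv(x_i)-\lambda_n\langle\hat\zeta_n,v\rangle_{\mathcal H}. \tag{3.2}
$$
The last term is $o_p(n^{-1/2})$. By Lemma 1, so is the cost of replacing $P_n$ by $P$. $\square$

### 3.2. Asymptotic Normality

The conditions of TW fall into three groups, whose labels we keep. The first group concerns the model.

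- **A1.** The $x_i$ are i.i.d. from $P$. The $e_i$ are i.i.d. with mean zero and variance $\sigma^2<\infty$, and are independent of the $x_i$.
- **A2.** The minimizer $\theta^*$ in (2.1) is unique and interior to $\Theta$.
- **A3.** $\sup_{\theta\in\Theta}\|y_\theta\|<\infty$.
- **A4.** The matrix $V=P\big[\frac{\partial^2}{\partial\theta\,\partial\theta^{\mathrm T}}(\zeta-y_\theta)^2\big]_{\theta=\theta^*}$ is invertible.
- **A5.** For $\theta$ in some neighborhood $U\subset\Theta$ of $\theta^*$, the components of $g_\theta$ lie in a bounded subset of $\mathcal H$. The second $\theta$-derivatives of $y^s$ are continuous on $\Omega\times U$.

The second group concerns the nonparametric fit.

- **B1.** $\zeta\in\mathcal H$. (TW also assume that balls of $\mathcal H$ are Donsker. We omit this.)
- **B2.** $\|\hat\zeta_n-\zeta\|=o_p(1)$.
- **B3.** $\|\hat\zeta_n\|_{\mathcal H}=O_p(1)$.
- **B4.** $\lambda_n=o_p(n^{-1/2})$.

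The third group concerns the emulator.

- **C1.** $\sup_{\Omega\times\Theta}|\hat y_\theta(x)-y_\theta(x)|=o_p(n^{-1/2})$.
- **C2.** $\sup_{\Omega\times\Theta}|\hat g_\theta(x)-g_\theta(x)|=o_p(n^{-1/2})$.

From now on,
$$
g=g_{\theta^*},\qquad S_n=\frac1n\sum_{i=1}^ne_ig(x_i).
$$
Since $E|S_n|^2=\sigma^2P|g|^2/n$, we have $S_n=O_p(n^{-1/2})$.

**Theorem 1** (TW, Theorem 1). *If A1–A5, B1–B4 and C1–C2 hold, then*
$$
\hat\theta_n-\theta^*=2V^{-1}S_n+o_p(n^{-1/2}). \tag{3.3}
$$

The coefficient is printed as $-2V^{-1}$ in TW. This is a sign slip: their term $D_n$ is defined with a minus sign and then evaluated without it. As a check, take $\Phi\equiv1$, $\zeta$ constant and $y^s(x,\theta)=\theta$. Then $V=2$, and with probability tending to one $\hat\theta_n=(\theta^*+\bar e)/(1+\lambda_n)$, where $\bar e$ is the mean error. This agrees with (3.3). The sign does not affect the limit law.

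To pass from Proposition 1 to the theorem, we compute how the projection responds to a small perturbation of $\zeta$.

**Lemma 2.** *Assume A2–A5, B1 and C1–C2. Let $h_n$ be random elements of $\mathcal H$ with $\|h_n\|=o_p(1)$ and $P(h_ng)=O_p(n^{-1/2})$. If $\theta_n$ minimizes $\|\zeta+h_n-\hat y_\theta\|$ over $\Theta$, then*
$$
\theta_n-\theta^*=2V^{-1}P(h_ng)+o_p(n^{-1/2}).
$$

*Proof.* Consistency comes first. Put $D(\theta)=\|\zeta-y_\theta\|$. By the triangle inequality and C1, the criterion minimized by $\theta_n$ differs from $D$ by $o_p(1)$, uniformly on $\Theta$. Thus $D(\theta_n)\le D(\theta^*)+o_p(1)$. By Fatou's lemma, $D$ is lower semicontinuous. It therefore attains a minimum on each nonempty compact set $\{\theta\in\Theta:|\theta-\theta^*|\ge\varepsilon\}$, $\varepsilon>0$, and this minimum exceeds $D(\theta^*)$ by A2. Hence $\Delta_n:=\theta_n-\theta^*=o_p(1)$.

Shrink $U$ to a closed ball centered at $\theta^*$. By A5, $g$ is bounded and the second derivatives of $y^s$ are bounded on $\Omega\times U$. So, for some constant $L$,
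$$
\sup_x|g_\theta(x)-g(x)|\le L|\theta-\theta^*|,\qquad\theta\in U, \tag{3.4}
$$
and $D^2$ may be differentiated twice under the integral sign inside $U$. At $\theta^*$ its gradient is zero and its Hessian is $V$. Consequently, as $\theta\to\theta^*$,
$$
-2P[(\zeta-y_\theta)g_\theta]=\nabla D^2(\theta)=V(\theta-\theta^*)+o(|\theta-\theta^*|). \tag{3.5}
$$

With probability tending to one, $\theta_n$ is interior to $U$, and $\hat y_\theta-y_\theta$ and $\hat g_\theta$ are bounded on $\Omega\times U$. The squared criterion may then also be differentiated under the integral sign. Its first-order condition gives
$$
\begin{aligned}
0&=P[(\zeta+h_n-\hat y_{\theta_n})\hat g_{\theta_n}]\\
&=P[(\zeta+h_n-y_{\theta_n})g_{\theta_n}]+o_p(n^{-1/2})\\
&=-\tfrac12V\Delta_n+P(h_ng)+o_p(|\Delta_n|)+o_p(n^{-1/2}).
\end{aligned} \tag{3.6}
$$
The second line follows from C1–C2, because $\|\zeta+h_n-y_{\theta_n}\|$ and $\sup_x|\hat g_{\theta_n}(x)|$ are $O_p(1)$. The third follows from (3.5) and from (3.4), which gives
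$$
|P[h_n(g_{\theta_n}-g)]|\le L\|h_n\|\,|\Delta_n|=o_p(|\Delta_n|).
$$
Since $V$ is invertible, (3.6) implies $|\Delta_n|\le O_p(n^{-1/2})+o_p(1)|\Delta_n|$, so $\Delta_n=O_p(n^{-1/2})$. Both remainders in (3.6) are therefore $o_p(n^{-1/2})$. $\square$

*Proof of Theorem 1.* Let $h_n=\hat\zeta_n-\zeta$. Condition B2 and Proposition 1, applied to each component of $g$, give
$$
\|h_n\|=o_p(1),\qquad P(h_ng)=S_n+o_p(n^{-1/2}). \tag{3.7}
$$
Lemma 2 now yields (3.3). $\square$

With $W=P(gg^{\mathrm T})$, the central limit theorem in $\mathbf R^q$ gives
$$
\sqrt n\,(\hat\theta_n-\theta^*)\xrightarrow{d}N(0,\,4\sigma^2V^{-1}WV^{-1}).
$$

### 3.3. Semiparametric Efficiency

TW call an estimator *semiparametric efficient* if its asymptotic variance equals that of the maximum likelihood estimator in some finite-dimensional submodel containing $\zeta$. We use their submodel. Lemma 2 applies to it directly, so no second linearization is needed.

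**Theorem 2** (TW, Theorem 2). *If the conditions of Theorem 1 hold and $e_i\sim N(0,\sigma^2)$ with $\sigma>0$, then $\hat\theta_n$ is semiparametric efficient.*

*Proof.* Let $b=(b_1,\ldots,b_r)^{\mathrm T}$ be an $L_2(P)$-orthonormal basis for the span of the components of $g$, and write $g=Bb$. Consider the submodel $\{\zeta+\gamma^{\mathrm T}b:\gamma\in\mathbf R^r\}$. Maximum likelihood is least squares, and $P_n(bb^{\mathrm T})\to I$ by the law of large numbers. Hence
$$
\hat\gamma_n=\frac1n\sum_{i=1}^ne_ib(x_i)+o_p(n^{-1/2}).
$$
The function $h_n=\hat\gamma_n^{\mathrm T}b$ satisfies (3.7), because $\|h_n\|=|\hat\gamma_n|$ and $P(h_ng)=B\hat\gamma_n$. The maximum likelihood estimator of $\theta^*$ is the $L_2$ projection of $\zeta+h_n$. By Lemma 2 with $\hat y_\theta=y_\theta$, it has the same expansion (3.3) as $\hat\theta_n$. $\square$

The lemma also identifies the efficient influence function in the sense of van der Vaart (1998, Section 25.3). Take $\hat y_\theta=y_\theta$ and $h_n=t_nf$, with $f\in\mathcal H$ and arbitrary numbers $t_n=O(n^{-1/2})$. It follows that the projection of $\zeta+tf$ has derivative $2V^{-1}P(fg)$ at $t=0$. This is the covariance of $\psi=2V^{-1}eg(x)$ with the score $ef(x)/\sigma^2$. The components of $\psi$ are themselves scores of this form, and they are uncorrelated with the score for $\sigma$. Thus $\psi$, the influence function in (3.3), is the efficient one.

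## 4. Nonrandom Smoothing Parameters

Conditions B2 and B3 concern the estimator itself. TW verify them by entropy bounds under three assumptions: $\mathcal H$ embeds in a Sobolev space of order $\mu>d/2$, the errors have an exponential moment, and the prespecified smoothing parameter satisfies $\lambda_n^{-1}=O(n^{2\mu/(2\mu+d)})$. The last assumption implies $n\lambda_n\to\infty$. The next theorem shows that this consequence is enough, so entropy bounds are not needed to apply the result either.

The proof is a bias and variance calculation with the sample operator familiar from Caponnetto and De Vito (2007). For related analyses of linear functionals under smoothness conditions on the kernel, see Hirshberg, Maleki and Zubizarreta (2019) and Tuo and Zou (2024). The latter discuss essentially this range of $\lambda_n$ for Sobolev spaces.

**Theorem 3.** *Assume A1–A5, B1 and C1–C2. If $\lambda_n$ is nonrandom, $n\lambda_n\to\infty$ and $\sqrt n\,\lambda_n\to0$, then (3.3) holds.*

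*Proof.* By Lemma 2, it suffices to prove (3.7) for $h_n=\hat\zeta_n-\zeta$. Write $\lambda=\lambda_n$. Define a nonnegative self-adjoint operator $T_n$ of finite rank by $\langle f,T_nu\rangle_{\mathcal H}=P_n(fu)$. For fixed $u\in\mathcal H$, Parseval's identity and (2.2) give
$$
E\|(T_n-T)u\|_{\mathcal H}^2=\sum_kE\{(P_n-P)(\varphi_ku)\}^2\le\kappa^2\|u\|^2/n. \tag{4.1}
$$
Let $R=(T_n+\lambda I)^{-1}$. Diagonalizing $T_n$ shows that $\lambda R$ and $RT_n$ have operator norm at most $1$, and that $RT_nR$ has norm at most $1/(4\lambda)$. For every $u\in\mathcal H$, therefore,
$$
\|\lambda R\zeta\|_{\mathcal H}\le\|\zeta-T_nu\|_{\mathcal H}+\lambda\|u\|_{\mathcal H}=\|\zeta-Tu\|_{\mathcal H}+o_p(1).
$$
Since $T$ has dense range and $n\lambda\to\infty$,
$$
\eta_n:=\|\lambda R\zeta\|_{\mathcal H}^2+\frac{\sigma^2}{4n\lambda}=o_p(1).
$$

The identity (3.2) uses only the definition of $\hat\zeta_n$ and holds for all $v\in\mathcal H$ simultaneously. It can be written as
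$$
\langle h_n,(T_n+\lambda I)v\rangle_{\mathcal H}=\frac1n\sum_{i=1}^ne_iv(x_i)-\lambda\langle\zeta,v\rangle_{\mathcal H}. \tag{4.2}
$$
Let $w\in\mathcal H$ depend only on $\mathbf x=(x_1,\ldots,x_n)$. Taking $v=Rw$ and using A1, we obtain
$$
E[\langle h_n,w\rangle_{\mathcal H}^2\mid\mathbf x]
=\frac{\sigma^2}{n}\langle w,RT_nRw\rangle_{\mathcal H}+\langle\lambda R\zeta,w\rangle_{\mathcal H}^2
\le\eta_n\|w\|_{\mathcal H}^2. \tag{4.3}
$$
Choose $w=\Phi(\cdot,z)$ and integrate over $z$. This gives $E[\|h_n\|^2\mid\mathbf x]\le\kappa^2\eta_n$, so $\|h_n\|=o_p(1)$ by the conditional Markov inequality.

Finally, let $v$ be a component of $g$ and choose $w=(T-T_n-\lambda I)v$. By (4.2),
$$
P(h_nv)=\langle h_n,Tv\rangle_{\mathcal H}=\frac1n\sum_{i=1}^ne_iv(x_i)-\lambda\langle\zeta,v\rangle_{\mathcal H}+\langle h_n,w\rangle_{\mathcal H}.
$$
The middle term is $o(n^{-1/2})$. By (4.1), $\|w\|_{\mathcal H}=O_p(n^{-1/2})$, so the last term is $o_p(n^{-1/2})$ by (4.3). This proves (3.7). $\square$

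## 5. Concluding Remarks and Further Discussions

The efficiency of $L_2$ calibration depends on the nonparametric fit only through (3.7). For kernel ridge regression, that property follows from one first-order condition and the bound $\sum_k\varphi_k(x)^2\le\kappa^2$.

The proof uses less than TW assume. The Donsker condition plays no role. The native space bound in A5 is used only at $\theta^*$, so gradients at other parameter values need not belong to $\mathcal H$.

Continuity of the kernel is also inessential for Theorems 1 and 2. It is enough that $\Phi$ be bounded and that $\mathcal H$ be a separable space of measurable functions. The orthogonal complement of the range of $T$ then consists of functions that vanish almost everywhere. Append an orthonormal basis of this complement to $\{\varphi_k\}$. The additional variables $Z_{nk}$ are almost surely zero, and the proof of Lemma 1 goes through with those terms omitted.
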